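# Depth Limits Neural Net Evolution: $n$ Genes Encode $n$ Bits but Evolve Only $n\log L/L^3$

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural net evolution (NNE), the weights of a network are fixed sparse random linear functions of $n$ binary genes, and the network is trained by natural selection. We ask how much of the genome selection can actually use when the network is much larger than the genome. For infinitely wide ReLU networks of large depth $L$, we answer this up to a constant factor. Say that a behavior costs $b$ bits if a random network exhibits it with probability $2^{-b}$. Any behavior costing at most $(1-\delta)n$ bits is, with high probability, encoded by some genotype. However, no process that makes polynomially many observations of behavior can find one costing more than $O(n\log L/L^3)$ bits. This holds for every task and for all schemes of mutation, recombination and selection, even with exact observations and unlimited computation. Finally, we prove that NNE itself, with a finite population and weak selection, attains this bound on a simple task.

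## 1 Introduction

Zador (2019) points out that the wiring of a brain must pass through a *"genomic bottleneck"*: there are far more synapses than genes. It is tempting to measure this bottleneck by the length of the genome. We show that for a deep circuit this can greatly overstate what is available to evolution.

Our setting is the NNE model of Gorantla et al. (2019). A genotype is a string $x\in\{0,1\}^n$, the synaptic weights are $Wx$ for a sparse random matrix $W$, and allele frequencies follow the equations of weak selection. Those authors show that the dynamics decreases the expected loss. They also argue that, without hidden layers, some genotype approximates any given linear target, and they ask how the method would fare with more layers. We study the step from the existence of a good genotype to its evolution. *Of the $n$ bits in the genome, how many can be put to use in a network of depth $L$?*

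The answer is of order $n\log L/L^3$. The intuition comes from the description of deep kernels by branching processes (Liang & Tran-Bach, 2020). The part of the output that depends on the input corresponds to trees that survive for $L$ generations. For ReLU such a tree has about $L^3$ vertices, and in NNE each vertex consults the genome once. So, although every weight is additive in the genes, behavior depends on interactions among about $L^3$ genes at a time.

The idea that complexity obstructs adaptation is old (Kauffman, 1993; Orr, 2000). For interactions of order $p$, the scale $\sqrt{\log p/p}$ appears in Weinberger's (1991) estimates for local optima of NK landscapes, and in the shattering of Ising spin glasses (El Alaoui, 2024). Huang & Sellke (2025) give sharp limits for optimizing spin glasses by Lipschitz algorithms, a class not known to include polynomially long evolution. Our limit assumes no stability, and it applies to arbitrary behaviors as well as to a scalar energy. We count information relative to chance, as do Hledík et al. (2022). Their bounds grow with population size, whereas ours holds at every polynomial size. Limits on evolvability through statistical queries (Valiant, 2009; Feldman, 2008) come from a target that is hard to identify. Here the target may be known in advance. Finally, Li & Saad (2018) study deep networks with perturbed weights, and Winer & Hanin (2025) treat a random network as a spin glass over its inputs.

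**Our Contributions.** In Section 2, we prove that the genome encodes almost $n$ bits (Theorem 1), and that no process with a polynomial budget evolves more than $O(n\log L/L^3)$ of them (Theorem 2). In Section 3, we prove that NNE attains this limit (Theorem 3).

## 2 Analysis of Deep NNE

The network has $L\ge2$ layers of weights, width $h$, ReLU gates, no biases and one linear output. As in Gorantla et al. (2019), the entries of $W$ are independent. Each is uniform on $[-1,1]$ with a fixed probability $\beta>0$, and is zero otherwise. For a genotype $x\neq0$, put
$$u_x=x/\|x\|,\qquad \rho(x,x')=\langle u_x,u_{x'}\rangle .$$
Let $M_1(x),\dots,M_L(x)$ be the weight matrices read from $\sqrt{3/\beta}\,Wu_x$. On input $y$ the network computes
$$a_0=y,\qquad a_l=\sqrt{2/h}\,\mathrm{relu}(M_l(x)a_{l-1}),\qquad f_x(y)=M_L(x)a_{L-1}.$$
This normalization multiplies the output of each genotype by a positive constant, so it does not affect classification.

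The inputs are unit vectors $y_1,\dots,y_k\in\mathbb R^h$. We let $h\to\infty$ with their inner products fixed and their largest entries tending to zero, as happens when each pixel is sensed by many neurons. Define
$$\kappa(s)=\frac{\sqrt{1-s^2}+s(\pi-\arccos s)}{\pi},\qquad K_1(\rho,t)=\rho t,\qquad K_{l+1}=\rho\,\kappa(K_l).$$

**Lemma 1** *As $h\to\infty$, the array $(f_x(y_a))_{x,a}$ converges in law to a centered Gaussian array with covariance $K_L(\rho(x,x'),\langle y_a,y_b\rangle)$.*

*Proof.* We follow the usual induction for wide networks (see Lee et al., 2018). Suppose that, in probability, the inner products of the vectors $a_{l-1}(x,y)$ converge and their largest entries tend to zero. Condition on these vectors. The pre-activations of one neuron in layer $l$ form an array with covariance $\rho(x,x')\langle a_{l-1}(x,y),a_{l-1}(x',y')\rangle$. This array is a sum of independent, centered, uniformly small terms, so it is uniformly sub-Gaussian and asymptotically Gaussian. Different neurons give i.i.d. arrays. The law of large numbers now gives the next step, because $2\mathsf E[\mathrm{relu}(g)\mathrm{relu}(g')]=\kappa(\mathsf E gg')$ for jointly Gaussian standard $g,g'$ (Cho & Saul, 2009). $\square$

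From now on we work with this limit. We take $n$ even and let $n\to\infty$ with $L$ fixed. Asymptotic notation may hide dependence on the fixed parameters, but $C$ always denotes an absolute constant, which may change from line to line. "With high probability" (whp) means with probability $1-o(1)$.

The *response* $F_x$ is the vector $(f_x(y_a))_{a\le k}$ minus its average entry. It records how the animal discriminates between inputs. Its law $\gamma$ does not depend on $x$. A *behavior* is a Borel set $B$ of responses, and it *costs* $\log_2(1/\gamma(B))$ bits. An example is "every food item gets a higher output than every other item." The inputs, their number and $B$ may depend arbitrarily on $n$, but not on $W$.

A *process with budget $Q$* is a randomized algorithm that adaptively chooses $Q$ linear functions of the array $(f_x(y_a))_{x,a}$, learns their exact values, and outputs a genotype $\hat x$. It may know $B$, and its computation is unrestricted. Testing one animal on one input is one such measurement. Thus a population of $\mathcal N$ animals evolving for $T$ generations has budget $\mathcal NTk$, whatever the loss function and the rules of inheritance.

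### 2.1 How responses depend on the genes

Put
$$\psi(\rho)=25\exp\left(-L(1-\rho)^{1/3}/10\right).$$

**Lemma 2** *There are positive semidefinite matrices $A_d$ such that $\mathrm{Cov}(F_x,F_{x'})=\sum_d\rho(x,x')^dA_d$, and*
$$\sum_d\rho^dA_d\preceq\psi(\rho)\sum_dA_d\qquad(0\le\rho\le1).\tag{1}$$

*Proof.* Write $b_l(\rho)=K_l(\rho,0)$ and $G_l=K_l-b_l$. We have $\kappa'(s)=1-\arccos(s)/\pi$ and $\kappa''(s)=1/(\pi\sqrt{1-s^2})$. Hence $\kappa$, $K_l$ and $G_l$ have nonnegative Taylor coefficients. Integrating $\sqrt{2s}\le\arccos(1-s)\le\pi\sqrt s/2$ gives
$$0.3\,s^{3/2}\le\kappa(1-s)-(1-s)\le s^{3/2}/3\qquad(0\le s\le1).$$
Therefore $(1-b_l(1))^{-1/2}$, which starts at $1$, grows by between $0.15$ and $1/3$ at each step. This gives the familiar rate (Hayou et al., 2019)
$$l^{-2}\le1-b_l(1)\le45\,l^{-2}.\tag{2}$$
For $\rho=1-\nu$, we have $b_l(\rho)\le1-\nu^{2/3}$ for all $l$. Indeed, $v=1-\nu^{2/3}+\nu/3$ is at least $1/3$, so by induction $b_{l+1}(\rho)\le(1-\nu)v\le1-\nu^{2/3}$.

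Next, for every $r\ge1$ and $0\le s<1$,
$$\kappa^{(r+1)}(s)\ge\frac{s}{\pi\sqrt{1-s^2}}\,\kappa^{(r)}(s).$$
For $r=1$ this follows from $\kappa'\le1$. For $r\ge2$, apply the Leibniz rule to $\kappa'''=\frac{s}{1-s^2}\kappa''$, noting that all terms are nonnegative. Integrating,
$$\kappa^{(r)}(b_l(\rho))\le e^{-\Delta_l/\pi}\kappa^{(r)}(b_l(1)),\qquad\Delta_l=\sqrt{1-b_l(\rho)^2}-\sqrt{1-b_l(1)^2}.$$
Our bounds on $b_l$ give $\Delta_l\ge\max\{0,\nu^{1/3}-10/l\}$. Keeping only the terms with $l\ge L/2$, we get $\sum_{l<L}\Delta_l\ge L\nu^{1/3}/3-10$.

Now $G_1=\rho t$ and $G_{l+1}=\rho\sum_{r\ge1}\kappa^{(r)}(b_l)\,G_l^r/r!$. By induction, coefficient by coefficient in $t$,
$$G_L(\rho,\cdot)\le e^{-\sum_{l<L}\Delta_l/\pi}\,G_L(1,\cdot)\le\psi(\rho)\,G_L(1,\cdot).\tag{3}$$
Write $G_L=\sum c_{d,r}\rho^dt^r$. Let $Y_r$ be the positive semidefinite matrix $(\langle y_a,y_b\rangle^r)_{a,b}$, and let $P_0$ be the projection that subtracts the average entry. Centering removes $b_L$ from the covariance, so $A_d=\sum_rc_{d,r}P_0Y_rP_0$ has both properties. $\square$

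We may assume that $F_x$ is not identically zero. Change coordinates on the support of $\gamma$ so that $F_x$ becomes a standard Gaussian vector $Z_x\in\mathbb R^{k'}$ and $\sum_dA_d=I$. We regard $B$ as a subset of $\mathbb R^{k'}$. Define isometries
$$\Phi_x:\mathbb R^{k'}\to\mathcal H=\bigoplus_d(\mathbb R^n)^{\otimes d}\otimes\mathbb R^{k'},\qquad\Phi_xv=\bigoplus_du_x^{\otimes d}\otimes A_d^{1/2}v.$$
Comparing covariances, we may write $\langle Z_x,v\rangle=J(\Phi_xv)$. Here $J$ is the isonormal process on $\mathcal H$, that is, the centered Gaussian process with $\mathsf EJ(w)J(w')=\langle w,w'\rangle$. The full array of outputs is a linear function of the responses plus an independent Gaussian array. So, after adding orthogonal directions to $\mathcal H$, every measurement has the form $J(q)$.

Given a unit vector $e\in\mathbb R^n$, write $u_x=\alpha_xe+r_x$ with $r_x\perp e$, and put $\hat r_x=r_x/\|r_x\|$ when $r_x\ne0$. Given $j\ge2$, let $\Pi$ be the orthogonal projection onto the span of the tensors with fewer than $j$ factors in $e^\perp$ and all other $\mathbb R^n$ factors equal to $e$.

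**Lemma 3** *For unit vectors $v,v'$,*
$$\|\Pi\Phi_xv\|^2\le3\psi\left(1-\|r_x\|^2/j\right),\qquad|\langle(I-\Pi)\Phi_xv,(I-\Pi)\Phi_{x'}v'\rangle|\le|\langle\hat r_x,\hat r_{x'}\rangle|^j.$$

*Proof.* Let $X_d$ be binomial with parameters $d$ and $\|r_x\|^2$. The first quantity equals $\sum_dv^TA_dv\,\Pr(X_d<j)$. Markov's inequality applied to $(1-1/j)^{X_d}$ gives $\Pr(X_d<j)\le3(1-\|r_x\|^2/j)^d$. Now use (1).

The inner product in the second claim equals
$$\sum_dv^TA_dv'\sum_{i\ge j}\binom di(\alpha_x\alpha_{x'})^{d-i}\langle r_x,r_{x'}\rangle^i.$$
Since $|\alpha_x\alpha_{x'}|+\|r_x\|\|r_{x'}\|\le1$, the inner sum has absolute value at most $|\langle\hat r_x,\hat r_{x'}\rangle|^j$. Also $\sum_d|v^TA_dv'|\le1$ by Cauchy–Schwarz. $\square$

### 2.2 What the genome encodes

We use the two-set forms of hypercontractivity and its reverse (Nelson, 1973; Borell, 1982; see Chen et al., 2015). Let $X,Y$ be jointly Gaussian vectors, and suppose that linear functions of $X$ and of $Y$ have correlation at most $\varrho$. If $\mathcal A$ is an event depending on $X$, and $\mathcal B$ is one depending on $Y$, then
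$$(\Pr\mathcal A\,\Pr\mathcal B)^{1/(1-\varrho)}\le\Pr(\mathcal A\cap\mathcal B)\le(\Pr\mathcal A\,\Pr\mathcal B)^{1/(1+\varrho)},\tag{4}$$
where the lower bound requires $\varrho<1$.

**Theorem 1** *For every $\delta\in(0,1)$ there is an $L_0$ such that the following holds for $L\ge L_0$. If $B$ costs at most $(1-\delta)n$ bits, then whp some genotype has its response in $B$.*

*Proof.* Let $\mathcal S$ be the set of genotypes with $n/2$ ones. Apply Lemma 3 with $e=\mathbf 1/\sqrt n$ and $j=3$. On $\mathcal S$ we have $\|r_x\|^2=1/2$ and $\langle\hat r_x,\hat r_{x'}\rangle=s:=2\rho(x,x')-1$. The projections $\Pi$ and $I-\Pi$ split $Z$ into independent processes $Z'+Z''$. Moreover $\mathrm{Cov}(Z'_x)\preceq\eta I$, where $\eta=3\psi(5/6)$. Take $L$ large enough that $\sqrt\eta\le\min\{\delta/4,1/10\}$.

Let $\pi_x=\Pr(Z_x\in B\mid Z')$, which is a function of $Z'_x$. Put $\theta=2^{-(1-\delta/2)n}$ and $a=\Pr(\pi_x<\theta)$. Correlations between $Z'_x$ and $Z_x$ are at most $\sqrt\eta$, so (4) gives
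$$a\theta\ge(a\gamma(B))^{1/(1-\sqrt\eta)}.$$
Hence $a\le a^{\sqrt\eta}\le\theta^{1-\sqrt\eta}/\gamma(B)\le2^{-\delta n/4}$. So whp the set $\mathcal S'=\{x\in\mathcal S:\pi_x\ge\theta\}$ has size $(1-o(1))|\mathcal S|$.

Condition on such a $Z'$, and let
$$X=\frac1{|\mathcal S|}\sum_{x\in\mathcal S'}\frac{\mathbf 1\{Z_x\in B\}}{\pi_x}.$$
Then $\mathsf EX=1-o(1)$, and it suffices to show that $\mathsf EX^2\le1+o(1)$. By Lemma 3 and (1), correlations between $Z''_x$ and $Z''_{x'}$ are at most
$$\varrho=\min\left\{1,\ \frac{|s|^3}{1-\eta},\ \frac{\psi((1+s)/2)+\eta}{1-\eta}\right\}.$$
By (4), $\mathsf EX^2$ is at most the average, over pairs in $\mathcal S$, of $\theta^{-2\varrho/(1+\varrho)}\le\min\{e^{1.4\varrho n},1/\theta\}$.

The fraction of pairs with a given $s$ is at most $(n+1)e^{-n\mathcal I(s)}$, where
$$\mathcal I(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s)\ge s^2/2.$$
Choose $s_0\in(1/4,1)$ with $\mathcal I(s_0)>(1-\delta/4)\log2$. There are four ranges.

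- If $|s|\le n^{-2/5}$, then $e^{1.4\varrho n}=1+o(1)$.
- If $n^{-2/5}<|s|\le1/4$, then $1.4\varrho\le0.4s^2$.
- If $|s|>1/4$ and $s\le s_0$, then $1.4\varrho\le1/64$ for large $L$, while $\mathcal I(s)\ge1/32$.
- If $s>s_0$, then $e^{-n\mathcal I(s)}/\theta\le2^{-\delta n/4}$.

The first range contributes at most $1+o(1)$, and the others contribute $o(1)$. $\square$

### 2.3 What evolution can find

The key observation is that polynomially many measurements can be informative about only a few genotypes. The proof is an energy-increment argument, of the kind used for regularity lemmas. Fix a positive integer $c$, and put
$$\mathcal K=\frac{c\,n\log L}{L^3}.$$

**Lemma 4** *Fix $\eta\in(0,1)$ and let $n$ be large. For every orthogonal projection $P$ of rank at most $2n^c$, at most $\exp(C\mathcal K\log^3(2/\eta))$ genotypes satisfy $\|P\Phi_x\|_{\rm op}^2>\eta$.*

*Proof.* Put $j=2c+1$ and $\nu=j(10\log(300/\eta)/L)^3$. Let $\lambda=\sqrt n$ and $M=L^{24\nu n}$, and let $A$ be the set of genotypes in question. We show that $|A|\le4Me^\lambda$, which implies the lemma. This is trivial if $\nu>1/8$, so assume otherwise. Note that $12\psi(1-\nu/j)=\eta$.

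First, for any nonnegative unit vector $e$, at most $M$ genotypes have $\|r_x\|^2<\nu$. Indeed, any two of them have $\rho>1-2\nu$. Viewing genotypes as sets, we always have $|x\cap x'|\ge\rho^2\max\{|x|,|x'|\}$. So their Hamming distance is at most $8\nu n$. A ball of this radius has at most $\nu^{-8\nu n}\le M$ points.

Suppose that $|A|>4Me^\lambda$. Write $\bar u_S$ for the average of $u_x$ over $S$. Choose a nonempty $A'\subseteq A$ maximizing $\log|A'|+\lambda\|\bar u_{A'}\|^2$. Then $|A'|>4M$. Put $\bar u=\bar u_{A'}$ and $e=\bar u/\|\bar u\|$. By maximality, every nonempty $S\subseteq A'$ satisfies
$$|S|/|A'|\le\exp\left(-\lambda\|\bar u_S-\bar u\|^2-2\lambda\langle\bar u,\bar u_S-\bar u\rangle\right).\tag{5}$$

For uniform $x\in A'$, the variable $s_x=\langle\bar u,u_x-\bar u\rangle$ has mean zero, and (5) gives $\Pr(s_x\ge t)\le e^{-2\lambda t}$. Its negative part therefore has mean at most $1/(2\lambda)$, so $s_x\ge-1/\lambda$ on at least half of $A'$. Consequently
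$$A''=\{x\in A':s_x\ge-1/\lambda,\ \|r_x\|^2\ge\nu\}$$
has at least $|A'|/4$ elements.

For a unit vector $b\perp e$ and $t>0$, apply (5) to $S=\{x\in A'':\langle b,u_x\rangle\ge t\}$. This gives $|S|/|A''|\le4\exp(2-\lambda t^2)$. Taking $b=\pm\hat r_{x'}$, we find that independent uniform $x,x'\in A''$ satisfy
$$\Pr(|\langle\hat r_x,\hat r_{x'}\rangle|\ge t)\le8\exp(2-\lambda\nu t^2),\qquad\text{so}\qquad\mathsf E\langle\hat r_x,\hat r_{x'}\rangle^{2j}=O(n^{-j/2}).$$

For $x\in A''$, choose a unit $v_x$ with $\|P\Phi_xv_x\|^2>\eta$, and put $w_x=(I-\Pi)\Phi_xv_x$. Lemma 3 gives $\|\Pi\Phi_xv_x\|^2\le\eta/4$, so $\|Pw_x\|^2\ge\eta/4$. By Cauchy–Schwarz for the trace, and Lemma 3 again,
$$\frac\eta4\le\mathrm{tr}\left(P\,\mathsf Ew_xw_x^*\right)\le\sqrt{2n^c\,\mathsf E\langle w_x,w_{x'}\rangle^2}=O(n^{-1/4}).$$
This is a contradiction for large $n$. $\square$

Many genotypes can thus be compared while little is known about each, but only a few can be examined closely. We combine these scales by nested norms, a device reminiscent of Guerra's (2003) bound for spin glasses.

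**Theorem 2** *Fix $L\ge2$ and $c$, and let $n\ge n_0(L,c)$. For all inputs, all behaviors $B$ and all processes with budget $n^c$,*
$$\Pr(F_{\hat x}\in B)\le\exp\left(\frac{C\,c\,n\log L}{L^3}\right)\sqrt{\gamma(B)}.$$

*Proof.* Fix the internal randomness of the process. Add a final measurement of one coordinate of $Z_{\hat x}$, so that there are $Q=n^c+1$ in all. By Gram–Schmidt, we may take the answers to be $J(q_1),\dots,J(q_Q)$, where the $q_t$ are orthonormal and each is determined by the earlier answers. A redundant measurement is replaced by a fresh direction.

Let $\mathcal F_t$ be generated by the first $t$ answers, and let $P_t$ project onto the span of $q_1,\dots,q_t$. By Gaussian conditioning, the answers are independent standard Gaussians, and given $\mathcal F_t$ the process $J$ is still isonormal on $\ker P_t$. (This fact is standard in query lower bounds; see, for example, Zhou & Suzuki, 2026.) So, given $\mathcal F_t$, the vector $Z_x$ has law $N(m_t,I-V_t)$, where
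$$m_t=\sum_{s\le t}J(q_s)\Phi_x^*q_s,\qquad V_t=\Phi_x^*P_t\Phi_x.$$
Here and below we suppress the dependence on $x$.

*Stages.* Let $D=\lceil3\log_2L\rceil$, let $\eta_i=4^{-i}$ for $1\le i\le D$, and let $\eta_0=1-\sum_{i=1}^D\eta_i$. For $1\le i\le D$, let $\tau_i$ be the last $t\le Q$ with $V_t\preceq\eta_iI$, and put $\tau_{D+1}=0$. These are stopping times, because $V_{t+1}$ is $\mathcal F_t$-measurable. The events $E_i=\{\tau_i<Q\}\in\mathcal F_{\tau_i}$ satisfy
$$\{\hat x=x\}\subseteq E_1\subseteq\dots\subseteq E_{D+1}.$$
Lemma 4, applied to $P_Q$, gives $N_i:=\sum_x\Pr(E_i)\le\exp(Ci^3\mathcal K)$ for $i\le D$.

Take fresh independent standard Gaussian vectors $g_0,\dots,g_D$. Put $X_0=\sqrt{\eta_0}\,g_0$ and, for $i\ge1$,
$$X_i=m_{\tau_i}-m_{\tau_{i+1}}+(\eta_iI-V_{\tau_i}+V_{\tau_{i+1}})^{1/2}g_i.$$
Given $\mathcal F_{\tau_{i+1}}$ and $g_{i+1},\dots,g_D$, the vector $X_i$ has law $N(0,\eta_iI)$. This follows by optional stopping for the martingales $\exp(\langle v,m_t\rangle-v^TV_tv/2)$.

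Let $S_i=X_i+\dots+X_D$ and $S_{D+1}=0$. Given $\mathcal F_{\tau_1}$, both $S_0$ and $Z_x$ have law $N(m_{\tau_1},I-V_{\tau_1})$.

*Nested norms.* With $g$ a standard Gaussian vector, define for $0\le i\le D$
$$\varphi_0=\mathbf 1_B,\qquad\varphi_{i+1}(z)=\left(\mathsf E\,\varphi_i(z+\sqrt{\eta_i}\,g)^{2^i}\right)^{2^{-i}},$$
$$U_i=\Big(\sum_x\mathsf E\,\mathbf 1_{E_{i+1}}\varphi_i(S_i)^{2^i}\Big)^{2^{-i}}.$$
Then $\Pr(Z_{\hat x}\in B)\le U_0$. Averaging over $X_i$ shows that $\varphi_i(S_i)$ may be replaced by $\varphi_{i+1}(S_{i+1})$ in the definition of $U_i$. Cauchy–Schwarz then gives $U_i\le N_{i+1}^{2^{-i-1}}U_{i+1}$ for $i<D$. Also $U_D\le2^{n2^{-D}}\varphi_{D+1}(0)$. Since $\sum_ii^32^{-i}$ converges,
$$\Pr(Z_{\hat x}\in B)\le e^{C\mathcal K}\varphi_{D+1}(0).$$

*Hypercontractivity.* Let $T_\varrho\chi(z)=\mathsf E\chi(\varrho z+\sqrt{1-\varrho^2}\,g)$. Nelson's (1973) inequality states that $\|T_\varrho\chi\|_r\le\|\chi\|_{1+\varrho^2(r-1)}$ for $r\ge1$, with norms taken under the standard Gaussian measure. Put $t_i=\sum_{l\le i}\eta_l$ and $r_i=t_i^{-1}\sum_{l\le i}2^l\eta_l$. We claim that
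$$\varphi_{i+1}(z)\le\Pr(z+\sqrt{t_i}\,g\in B)^{1/r_i}.$$
For $i=0$ this is an equality. For the inductive step, take $\chi(\cdot)=\mathbf 1_B(z+\sqrt{t_i}\,\cdot)$, $\varrho^2=\eta_i/t_i$ and $r=2^i/r_{i-1}$. Then
$$\varphi_{i+1}(z)\le\|T_\varrho\chi\|_r^{1/r_{i-1}}\le\|\chi\|_{r_i/r_{i-1}}^{1/r_{i-1}},$$
which is the claim. Finally, $t_D=1$ and $r_D\le2$, so $\varphi_{D+1}(0)\le\sqrt{\gamma(B)}$. $\square$

**Linear labelings.** Take $k$ orthonormal inputs and label half of them as food. This labeling is a linear function of the input. By exchangeability, ranking all food above all other inputs has probability $1/\binom k{k/2}$, so it costs $k-O(\log k)$ bits. At large depth, some genotype solves this task once $n\ge k/(1-\delta)$. Finding one with constant probability and budget $n^c$ requires $n\ge kL^3/(Cc\log L)$.

## 3 NNE Attains the Limit

Keep these orthonormal inputs, with labels $\ell(y_a)=\pm1$ summing to zero. Let the loss be $-H(x)$, where
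$$H(x)=\frac{\sum_a\ell(y_a)f_x(y_a)}{\sqrt{k\,G_L(1,1)}}.$$
This is a linear function of the response, with variance one. Its covariance is $\xi(\rho)=G_L(\rho,1)/G_L(1,1)$. By Theorem 1, the best genotype has $H\ge(1-\delta)\sqrt{2n\log2}$ at large depth. By Theorem 2, every process with budget $n^c$ ends whp with $H\le C\sqrt{\mathcal K}$.

In one generation of NNE, we sample $\mathcal N$ genotypes with independent genes of frequencies $p_i$. Let $H_i^1$ and $H_i^0$ be the average values of $H$ among the carriers of the two alleles of gene $i$. The update rule of Gorantla et al. (2019), written for the odds, is
$$\frac{p_i}{1-p_i}\ \longleftarrow\ \frac{p_i}{1-p_i}\cdot\frac{1+\epsilon H_i^1}{1+\epsilon H_i^0}.\tag{6}$$
If one allele is absent from the sample, $p_i$ is left unchanged.

We start from a nearly clonal population. The first $m=n/2$ genes are fixed at $1$, and allele $1$ is rare at the others. Write $x=(\mathbf 1,z)$, and extend functions of $z\in\{0,1\}^m$ multilinearly to $[0,1]^m$. For a gene with $0<p_i<1$, the difference of the two population averages is then $\partial_iH(p)$.

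Let $\Lambda=\xi'(1)$ and $\sigma=\sqrt{\Lambda/m}$. Let $\|v\|_{(s)}$ be the average of the $s$ largest values of $|v_i|$. This is a norm, and it is nonincreasing in $s$. Call $p\in[0,1]^m$ *$s$-regular* if
$$\big|\|p\|_1-s\big|\le s/10\qquad\text{and}\qquad\|p\|_2^2\le s/10.$$
The following lemma, proved in the appendix, says that a regular population sees an almost additive landscape.

**Lemma 5** *Let $L\ge40$ and fix $\mu_0>0$. Then $L^3/C\le\Lambda\le L^3$. We can write $H(z)=\sigma\langle\zeta,z\rangle+R(z)$, with $\zeta$ a standard Gaussian vector, so that whp the following holds for all integers $s\in[\mu_0m,m/10]$. With $\omega_s=C\sigma(\Lambda s/m)^{1/4}\sqrt{\log(m/s)}$,*

*(a) $|R(z)-R(0)|\le s\,\omega_s$ for every $z\in\{0,1\}^m$ with at most $s$ ones;*

*(b) $\|\nabla R(p)\|_{(s)}\le\omega_s$ for every $s$-regular $p$.*

**Theorem 3** *For every sufficiently large $L$, there is an initial frequency for the last $m$ genes, depending only on $L$, with the following property. Run NNE with $\mathcal N=n^4$ and $\epsilon=n^{-2}$. After a prescribed number $O(n^{5/2})$ of generations, a random member $\hat x$ of the population satisfies, whp,*
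$$H(\hat x)\ge\frac1C\sqrt{\frac{n\log L}{L^3}}.$$

This run has budget at most $n^7$, and the behavior $\{H\ge t\}$ has probability at most $e^{-t^2/2}$. So the order $n\log L/L^3$ in Theorem 2 is optimal for each fixed $c\ge7$.

*Proof.* Let $\delta=1/100$, and let $a_0>0$ be a small absolute constant. Put
$$\mu_1=a_0/\Lambda,\qquad\mu_0=\mu_1^{5/4},\qquad T=\sqrt{\tfrac12\log(1/\mu_1)}.$$
Start the last $m$ genes at odds $\mu_0$. Count each generation as $\Delta=\epsilon\sigma$ units of time, and run $\lfloor T/\Delta\rfloor=O(n^{5/2})$ generations.

Whp $\max|H|\le2\sqrt n$ and $\max|\zeta_i|=O(\sqrt{\log n})$. By the Chernoff and Hoeffding bounds, the following also holds whp in all generations. Whenever $p_i\in[1/n,1-1/n]$, each allele has at least $n^3/2$ carriers, and $H_i^1-H_i^0=\partial_iH(p)+O(\log n/n)$. For such a gene, (6) changes the log-odds by
$$\epsilon(H_i^1-H_i^0)+O(\epsilon^2n)=\Delta\left(\zeta_i+\partial_iR(p)/\sigma+o(1)\right).\tag{7}$$

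We compare $p(t)$ with $q_i(t)=\mu_0e^{t\zeta_i}$. Put $\mu(t)=\mu_0e^{t^2/2}$ and $s(t)=\lceil\mu(t)m\rceil$, so that $\mu(T)=\mu_1$. By the law of large numbers, uniformly for $t\le T$ and with $L$ large,
$$\|q\|_1=(1+o(1))s(t),\qquad\|q\|_2^2\le(\sqrt{\mu_1}+o(1))s(t)\le\delta s(t)/4.\tag{8}$$

We claim that in every generation $p(t)$ is $s(t)$-regular and $\|p(t)-q(t)\|_1\le5\delta s(t)$. Assume this for all $t'<t$, and let
$$\mathcal E_i=\sum_{t'<t}\Delta\,|\partial_iR(p(t'))|/\sigma.$$
We have $\mu(t')\le\mu_1e^{-T(T-t')/2}$ and $\log(m/s(t'))\le\frac52T^2$. So Lemma 5(b) gives
$$\|\mathcal E\|_{(s(t))}\le Ca_0^{1/4}\,T\sum_{t'<t}\Delta\,e^{-T(T-t')/8}\le8Ca_0^{1/4}\le\delta^2,$$
if $a_0$ is small enough. Hence at most $\delta s(t)$ genes have $\mathcal E_i>\delta$. For these genes we use only $p_i\le1$ and $|p_i-q_i|\le1+q_i^2$.

For every other gene, apply (7) one generation at a time. Its log-odds stay within $2\delta$ of $\log q_i=O(\sqrt{\log n})$. Its frequency therefore stays in $[1/n,1-1/n]$, so (7) continues to apply. Thus $|p_i-q_i|\le3\delta q_i+2q_i^2$ and $p_i^2\le2q_i^2$. Summing over genes and using (8),
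$$\|p-q\|_1\le5\delta s(t),\qquad\|p\|_2^2\le2\delta s(t).$$
This proves the claim.

In the last generation, $\langle\zeta,q\rangle=(1+o(1))T\mu_1m$ by the law of large numbers. Also
$$|\langle\zeta,p-q\rangle|\le4T\|p-q\|_1+\sum_i(|\zeta_i|-4T)_+(1+q_i)\le\left(\tfrac15+o(1)\right)T\mu_1m+3\mu_1^2m.$$
The last step uses Cauchy–Schwarz and $\mathsf E(|\zeta_i|-4T)_+^2\le2e^{-8T^2}=2\mu_1^4$.

So, for large $L$, a genotype $z$ sampled from $p$ has whp $\langle\zeta,z\rangle\ge\frac34T\mu_1m$ and at most $2\mu_1m$ ones. By Lemma 5(a), $|R(z)-R(0)|\le\frac14\sigma T\mu_1m$ if $a_0$ is small. Since $R(0)=H(0)$ is a standard Gaussian, whp
$$H(z)\ge\tfrac13\sigma T\mu_1m=\tfrac13a_0T\sqrt{m/\Lambda}.$$
The theorem follows because $\Lambda\le L^3$ and $T^2\ge\log L$ for large $L$. $\square$

## 4 Discussion and Further Work

In a wide and deep network, only a fraction of order $\log L/L^3$ of the genome's capacity is within reach of a polynomial budget. No other mechanism of inheritance or breeding improves on the order that weak selection attains in Theorem 3.

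The obstacle is that every gene acts on every layer. Suppose instead that the hidden layers are fixed and the genes control only the output layer. Then $H(x)=\langle\zeta,x\rangle/\|x\|$ for a standard Gaussian $\zeta$, and $n$ measurements find a genotype with $H=(1+o(1))\sqrt{n/\pi}$ at any depth.

Our results are asymptotic. The width tends to infinity first, and the constants are large, so the theorems make no prediction for experiments with one hidden layer. Several questions remain.

1. How wide must the network be, in terms of $n$, for Theorem 2 to hold?
2. Theorem 3 concerns one task and a nearly clonal start. Does NNE also attain the limit from uniformly random allele frequencies, and for other losses?
3. Theorem 2 covers an infinite population, run for polynomially many generations, only when the loss is linear in the outputs. Can exact population averages of a natural nonlinear loss do better?
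4. Plasticity of the output layer during life gives access to hidden activities, which our processes cannot observe. How much of the lost capacity does it restore?

## References

C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 1982.

W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 2015.

Y. Cho and L. Saul. Kernel methods for deep learning. *NIPS*, 2009.

A. El Alaoui. Near-optimal shattering in the Ising pure p-spin and rarity of solutions returned by stable algorithms. arXiv:2412.03511, 2024.

V. Feldman. Evolvability from learning algorithms. *STOC*, 2008.

S. Gorantla, A. Louis, C. Papadimitriou, S. Vempala, and N. Yadati. Biologically plausible neural networks via evolutionary dynamics and dopaminergic plasticity. 2019.

F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics*, 2003.

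S. Hayou, A. Doucet, and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

M. Hledík, N. Barton, and G. Tkačik. Accumulation and maintenance of information in evolution. *PNAS*, 2022.

B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *Communications on Pure and Applied Mathematics*, 2025.

S. Kauffman. *The Origins of Order*. Oxford University Press, 1993.

J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington, and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. *ICLR*, 2018.

B. Li and D. Saad. Exploring the function space of deep-learning machines. *Physical Review Letters*, 2018.

T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767, 2020.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.

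H. A. Orr. Adaptation and the cost of complexity. *Evolution*, 2000.

L. Valiant. Evolvability. *Journal of the ACM*, 2009.

E. Weinberger. Local properties of Kauffman's N-k model: A tunably rugged energy landscape. *Physical Review A*, 1991.

M. Winer and B. Hanin. Deep neural nets as Hamiltonians. arXiv:2503.23982, 2025.

A. Zador. A critique of pure learning and what artificial neural networks can learn from animal brains. *Nature Communications*, 2019.

H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## 5 Appendix

**Lemma 6** *For $L\ge40$ we have $\max\{1,L^3/C\}\le\Lambda\le L^3$. For $0<\nu\le1$,*
$$0\le\Lambda-\xi'(1-\nu)\le C\Lambda^{3/2}\nu^{1/2},\qquad\xi''(1-\nu)\le C\Lambda^{3/2}\nu^{-1/2}.$$

*Proof.* Let $k_l(\rho)=K_l(\rho,1)$. Then $k'_{l+1}=\kappa(k_l)+\rho\kappa'(k_l)k_l'$, so $k_l'(1)=l$. By (2), $G_L(1,1)\ge L^{-2}$, and hence $\Lambda\le L^3$. Convexity and (3) give $1-\Lambda\nu\le\xi(1-\nu)\le\psi(1-\nu)$. At $\nu=(40/L)^3$ the right side is below $1/2$, so $\Lambda\ge L^3/C$. Since $\xi(0)=0$, also $\Lambda\ge1$.

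Suppose that $L\nu\le1$ and $\rho=1-\nu$. Since $\kappa(s)\ge s$, we have $k_l\ge\rho^l\ge1-L\nu$ for $l\le L$. It follows that $\rho\kappa'(k_l)\ge1-2\sqrt{L\nu}$. So $d_l=l-k_l'(\rho)$ satisfies $d_1=0$ and
$$d_{l+1}\le d_l+L\nu+2L\sqrt{L\nu}.$$
As $b_L$ is convex,
$$\Lambda-\xi'(\rho)\le L^2d_L\le3L^{9/2}\nu^{1/2}.$$
For $L\nu>1$ the final bound is trivial. This proves the first estimate. The second follows because $\xi''$ is increasing, so that $\nu\,\xi''(1-\nu)\le\Lambda-\xi'(1-\nu)$. $\square$

***Proof of Lemma 5.*** Write $\xi(\rho)=\sum_dc_d\rho^d$. Represent $H(x)$ as $J(\phi(u_x))$, where $\phi(u)=\bigoplus_d\sqrt{c_d}\,u^{\otimes d}$ and $J$ is isonormal. Let $u_0=(\mathbf 1,0)/\sqrt m$. Let $\phi_i$ be the termwise derivative of $\phi$ at $u_0$ along the $i$th of the last $m$ coordinates. These directions are orthogonal to $u_0$, so
$$\langle\phi_i,\phi_j\rangle=\Lambda\,\mathbf 1\{i=j\},\qquad\langle\phi_i,\phi(u)\rangle=\xi'(\langle u_0,u\rangle)\,u(m+i).$$
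Set $\zeta_i=J(\phi_i)/\sqrt\Lambda$. These are independent standard Gaussians.

Put $a=\|z\|_1/m$, $b=\|z'\|_1/m$ and $w=\langle z,z'\rangle/m$. The covariance of $R(z)$ and $R(z')$ is
$$\Gamma(a,b,w)=\xi(\rho)-w\big(\chi(a)+\chi(b)-\Lambda\big),$$
where
$$\rho=\frac{1+w}{\sqrt{(1+a)(1+b)}},\qquad\chi(a)=\frac{\xi'((1+a)^{-1/2})}{\sqrt{1+a}}.$$

Fix $s$ and let $\mu=s/m$. Consider any $\exp(Cs\log(m/s))$ centered Gaussians, each of variance at most $C(\Lambda\mu)^{3/2}$. If the constant in $\omega_s$ is large enough, a union bound shows that all are at most $s\omega_s/2$ in absolute value, except with probability $e^{-\Omega(m)}$. We apply this twice, and then take a union bound over $s$.

(a) We have
$$\mathrm{Var}(R(z)-R(0))=\left[2-2\xi((1+a)^{-1/2})\right]-a\,(2\chi(a)-\Lambda).$$
By Lemma 6, each of the two terms is within $C(\Lambda a)^{3/2}$ of $\Lambda a$. Since $a\le\mu$, the union bound applies.

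(b) Call $\tilde p\in\{0,\frac12,1\}^m$ *admissible* if it has at most $3s$ nonzero entries and at least $s$ entries equal to $\frac12$. We claim that for admissible $\tilde p$, every set $S$ of size $s$, and all choices of signs,
$$\mathrm{Var}\sum_{i\in S}\pm\,\partial_iR(\tilde p)\le C(\Lambda\mu)^{3/2}.\tag{9}$$

Consider the convex region
$$\mu/4\le a,b\le4\mu,\qquad0\le w\le\min\{a,b\},\qquad a+b-2w\ge\mu/4.$$
On this region $\mu/C\le1-\rho\le C\mu$, because
$$1-\rho^2=\frac{a+b-2w+ab-w^2}{(1+a)(1+b)}.$$
The same bounds hold for $1-(1+a)^{-1/2}$ and $1-(1+b)^{-1/2}$. So Lemma 6 gives
$$|\partial_w\Gamma|=\left|\frac{\xi'(\rho)}{\sqrt{(1+a)(1+b)}}-\chi(a)-\chi(b)+\Lambda\right|\le C\Lambda^{3/2}\mu^{1/2}.$$
It also bounds $|\partial_{ab}\Gamma|$, $|\partial_{aw}\Gamma|$, $|\partial_{bw}\Gamma|$ and $|\partial_{ww}\Gamma|$ by $C\Lambda^{3/2}\mu^{-1/2}$.

Sample $z,z'$ independently from $\tilde p$. Except with probability $e^{-\Omega(m)}$, the triple $(a,b,w)$ lies in the region, and stays there after changing one coordinate each of $z$ and $z'$. For $i\ne j$, the covariance of $\partial_iR(z)$ and $\partial_jR(z')$ is a mixed second difference of $\Gamma$, with steps $(1,0,z'_i)/m$ and $(0,1,z_j)/m$. Its absolute value is therefore at most $C\Lambda^{3/2}\mu^{-1/2}/m^2$. For $i=j$, it is a mixed difference in $a$ and $b$, plus one difference in $w$. The latter adds at most $C\Lambda^{3/2}\mu^{1/2}/m$. Summing over $i,j\in S$ and averaging over $z,z'$ proves (9), since the exceptional pairs contribute $o(1)$.

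There are at most $\exp(Cs\log(m/s))$ choices of $\tilde p$, $S$ and signs. Hence whp $\|\nabla R(\tilde p)\|_{(s)}\le\omega_s/2$ for all admissible $\tilde p$.

Finally, let $p$ be $s$-regular. Round its coordinates independently to neighboring multiples of $\frac12$, preserving their means. The result $\tilde p$ has on average at most $2\|p\|_1\le2.2s$ nonzero entries, and at least $2\sum_ip_i(1-p_i)\ge1.6s$ entries equal to $\frac12$. So it is admissible except with probability $e^{-\Omega(m)}$. By multilinearity, $\nabla R(p)=\mathsf E\nabla R(\tilde p)$. Since whp $\max|R|=O(\sqrt m)$, the inadmissible outcomes contribute $e^{-\Omega(m)}$, and $\|\nabla R(p)\|_{(s)}\le\omega_s$. $\square$
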